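# HORIZON-FREE BOUNDS AND DUALITY IN THE OPTIMAL CONTROL OF LINEAR SYSTEMS WITH CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's duality theorem for linear systems with convex costs gives essentially bounded primal and dual optimal controls on a fixed interval. Its conclusions are obtained here under weaker hypotheses, with explicit bounds that do not involve the length of the interval. The data are bounded and measurable, the instantaneous saddle point problems are assumed to have bounded solutions, and both control problems are assumed to remain boundedly feasible under disturbances of size $\varepsilon$. Optimal trajectories are then $O(\varepsilon^{-3})$, and the exponent is sharp. The feasibility hypothesis is necessary for any bound that persists under small disturbances. For constant coefficients and long intervals it is equivalent to rank and interiority conditions in finite dimensions. Duality on an infinite horizon follows for small discount rates.

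**Keywords:** convex optimal control, duality, minimaximum principle, Hamiltonian trajectories, uniform bounds, state constraints, infinite horizon

## 1. Introduction

This paper concerns the dual pair of convex control problems studied by Rockafellar [1]. He assumed (A1) that the cost functions are lower semicontinuous, proper and convex, (A2)–(A3) that the data vary continuously in time, and (A4) that the control costs are coercive and the penalties finite. He proved that both problems then have essentially bounded optimal controls and the same optimal value. He also showed that optimality is expressed equally by a minimaximum principle and by a Hamiltonian system [1, Theorems 2.2, 4.2, 4.4 and 4.7].

Those assumptions do not keep the solutions bounded as the interval grows. If $\int_0^T(\frac12u_t^2+x_t)\,dt$ is minimized subject to $\dot x=u$, $x_0=0$, the optimal control is $u_t=t-T$.

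Our aim is to show that a bound independent of the horizon is a matter of *feasibility*. Under hypotheses (B1)–(B3) and (B3\*) below, all the conclusions just listed hold, with bounds that depend only on the constants in the hypotheses (Theorems 3.1 and 3.2). These hypotheses follow from (A1)–(A4) on each fixed interval. They also admit measurable data, exact endpoint constraints, and some noncoercive costs. Without (B3\*) we still obtain equality of values and the primal bounds, and this covers exact state constraints. Theorem 3.3 gives converses, and Example 3.4 shows that the dependence on the feasibility margin has the right order.

On a fixed interval, existence and duality beyond (A4) are available from the theory of convex Bolza problems [2], [3], [4]. The contribution here is the uniformity, together with its characterization.

Long horizons have been treated under more special structure:

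- Rockafellar [5], [6] works near a saddle point of a strictly concave-convex, time-invariant Hamiltonian. Goebel [7] treats time-invariant costs that are minimal at a rest point.
- Porretta and Zuazua [8] and Grüne, Schaller and Schiela [9] obtain estimates uniform in the horizon for quadratic costs. Sun and Yuan [10] do so for smooth convex costs without control constraints.
- Zaslavski [11] bounds the minimizers for finite integrands that are coercive in the state and velocity.
- Gale [12] and McKenzie [13] derive supporting prices in discrete-time growth models from expansibility or reachability.

Several of these works prove convergence to a turnpike, which is not claimed here. We require no smoothness, strict convexity, rest point or compactness of the state space.

Three ideas are borrowed. Testing a system against all bounded disturbances goes back to Perron [14]. The monotonicity of $\langle x-\tilde x,y-\tilde y\rangle$ along two Hamiltonian trajectories is due to Rockafellar [15]. Comparing a regularized solution with points off the graph of a subdifferential is the device of Brézis and Haraux [16].

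We keep the notation of [1]. A control $u$ consists of a vector $u_e\in\mathbb R^{k_e}$ and an essentially bounded measurable function $t\mapsto u_t\in\mathbb R^k$ on $[t_0,t_1]$. A dual control $v$ is defined likewise in $\mathbb R^{l_e}$ and $\mathbb R^l$. Their trajectories in $\mathbb R^n$ are given by

$$
\begin{aligned}
\dot x_t&=A_tx_t+B_tu_t+b_t,& x_{t_0}&=B_eu_e+b_e,\\
-\dot y_t&=A_t^*y_t+C_t^*v_t+c_t,& y_{t_1}&=C_e^*v_e+c_e.
\end{aligned}\tag{1.1}
$$

The index $i$ stands for either a time $t$ or the symbol $e$, and "for all $i$" means for $e$ and almost every $t$. We put $x_e=x_{t_1}$, $y_e=y_{t_0}$, and

$$s_i=q_i-C_ix_i-D_iu_i,\qquad r_i=B_i^*y_i+D_i^*v_i-p_i.$$

The two problems are

$$
\begin{aligned}
(\mathcal P)\quad&\text{minimize }F(u)=\int_{t_0}^{t_1}F_t\,dt+F_e,& F_i&=\langle p_i,u_i\rangle+\varphi_i(u_i)+\psi_i(s_i)-\langle c_i,x_i\rangle,\\
(\mathcal Q)\quad&\text{maximize }G(v)=\int_{t_0}^{t_1}G_t\,dt+G_e,& G_i&=\langle q_i,v_i\rangle-\psi_i^*(v_i)-\varphi_i^*(r_i)-\langle b_i,y_i\rangle.
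\end{aligned}
$$

After time is reversed, minimizing $-G$ is a problem of type $(\mathcal P)$, through the substitution

$$(A,B,C,D,b,c,p,q,\varphi,\psi)\to(A^*,C^*,-B^*,-D^*,c,-b,-q,-p,\psi^*,\varphi^*).\tag{1.2}$$

The following assumption is in force throughout.

**(B1)** The functions $\varphi_i,\psi_i$ are lower semicontinuous, proper and convex, and $\varphi_t,\psi_t$ are normal integrands. All coefficients are bounded and measurable. A constant $\Lambda\ge1$ bounds the norms of the matrices and of $p_i,q_i$, and each of $\varphi_i,\psi_i,\varphi_i^*,\psi_i^*$ is at least $-\Lambda(1+|\cdot|)$.

In particular $F$ and $G$ are well defined. A *disturbance of size $\varepsilon$* replaces $(b_i,q_i,c_i,p_i)$ by $(b_i+\beta_i,\,q_i+\gamma_i,\,c_i+\alpha_i,\,p_i+\pi_i)$, where the added vectors are measurable in $t$ and have norm at most $\varepsilon$ for all $i$. The central hypothesis involves constants $0<\varepsilon\le1\le\kappa$.

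**(B2)** For every disturbance of size $\varepsilon$, the disturbed problems have controls $u$ and $v$ such that, for all $i$,

$$|x_i|,|u_i|,|s_i|\le\kappa,\qquad \varphi_i(u_i)+\psi_i(s_i)\le\kappa,\tag{1.3}$$

$$|y_i|,|v_i|,|r_i|\le\kappa,\qquad \psi_i^*(v_i)+\varphi_i^*(r_i)\le\kappa.\tag{1.4}$$

These are two separate feasibility requirements, the first involving only $(\beta,\gamma)$ and the second only $(\alpha,\pi)$. The controls may be chosen with full knowledge of the disturbance. They may miss the optimal value by an amount proportional to $t_1-t_0$.

The remaining hypotheses concern one instant at a time. Define the monotone operator

$$Z_i(u,v)=\big(\partial\varphi_i(u)-D_i^*v\big)\times\big(\partial\psi_i^*(v)+D_iu\big).$$

The *minimaximum principle* of [1] says that $r_i\in\partial\varphi_i(u_i)$ and $s_i\in\partial\psi_i^*(v_i)$, or equivalently

$$z_i:=(B_i^*y_i-p_i,\ q_i-C_ix_i)\in Z_i(u_i,v_i)\quad\text{for all }i.\tag{1.5}$$

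Let $M$ be a finite nondecreasing function on $(0,\infty)$.

**(B3)** For each $\rho$ and almost every $t$, if $z\in Z_t(u,v)$ and $|z|\le\rho$, then $|u|\le M(\rho)$.

**(B3\*)** The same holds with the conclusion $|v|\le M(\rho)$.

We shall need a reference point on the graph of $Z_i$. Let $u_i^\circ$ and $v_i^\circ$ be the proximal points of the origin for $\varphi_i$ and $\psi_i^*$. They are measurable in $t$ [18, Chapter 14]. Since

$$-|u_i^\circ|^2=\varphi_i(u_i^\circ)+\varphi_i^*(-u_i^\circ)\ge-2\Lambda(1+|u_i^\circ|),$$

and similarly for $v_i^\circ$, we have

$$|u_i^\circ|,|v_i^\circ|\le3\Lambda,\qquad z_i^\circ:=(-u_i^\circ-D_i^*v_i^\circ,\ -v_i^\circ+D_iu_i^\circ)\in Z_i(u_i^\circ,v_i^\circ),\qquad|z_i^\circ|\le9\Lambda^2.\tag{1.6}$$

**Proposition 1.1.** *(a) If $\varphi_t^*$ and $\psi_t$ are bounded on bounded sets, uniformly in $t$, then (B3) and (B3\*) hold.*

*(b) Condition (B3) holds if the sets $\operatorname{dom}\varphi_t$ are uniformly bounded. It also holds if $\psi_t(s)=\psi_t^1(s^1)+\psi_t^2(s^2)$, the block of $D_t$ belonging to $s^2$ vanishes, and $\varphi_t^*,\psi_t^1$ are as in (a).*

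*(c) On a fixed interval, assumptions (A1)–(A4) of [1] imply (B1), (B2), (B3) and (B3\*).*

**Proof.** (a) Let $z=(z',z'')\in Z_t(u,v)$ with $|z|\le\rho$. Then

$$\varphi_t(u)+\varphi_t^*(z'+D_t^*v)+\psi_t(z''-D_tu)+\psi_t^*(v)=\langle z',u\rangle+\langle z'',v\rangle.$$

For each $N$, conjugacy gives $\varphi_t(u)+\psi_t^*(v)\ge N(|u|+|v|)-K_N$, with $K_N$ independent of $t$. Estimating the two middle terms by (B1), we obtain

$$(N-\rho-\Lambda^2)(|u|+|v|)\le K_N+2\Lambda(1+\rho).$$

Take $N=\rho+\Lambda^2+1$.

(b) The first case is immediate. In the second, $(u,v^1)$ satisfies a system of the kind treated in (a).

(c) By epi-continuity, the epigraphs of the cost functions and their conjugates all meet one ball. Fenchel's inequality then gives (B1). Part (a) applies by [1, Proposition 1.3]. For (B2), use $u^\circ$ and $v^\circ$ for every disturbance of size $1$. Gronwall's inequality bounds the trajectories, and $\psi_i,\varphi_i^*$ are bounded on bounded sets. The values $\varphi_i(u_i^\circ)$ and $\psi_i^*(v_i^\circ)$ are bounded by the identity preceding (1.6). □

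In (b), the function $\psi_t^2$ may be the indicator of a state constraint of any order.

## 2. Gap representation and trajectory bounds

For a pair of controls, the *gap* at $i$ is

$$g_i=[\varphi_i(u_i)+\varphi_i^*(r_i)-\langle u_i,r_i\rangle]+[\psi_i(s_i)+\psi_i^*(v_i)-\langle s_i,v_i\rangle].$$

It is nonnegative, and it vanishes for all $i$ exactly when (1.5) holds. The next statement is the weak duality of [1], in the form we need.

**Proposition 2.1.** *One has $F(u)-G(v)=\int_{t_0}^{t_1}g_t\,dt+g_e$.*

**Proof.** Substitution of $r_i$ and $s_i$ gives

$$F_i-G_i=g_i+\langle B_iu_i+b_i,y_i\rangle-\langle x_i,C_i^*v_i+c_i\rangle.\tag{2.1}$$

By (1.1), the last two terms add up to $\frac d{dt}\langle x_t,y_t\rangle$ when $i=t$. They add up to $\langle x_{t_0},y_{t_0}\rangle-\langle x_{t_1},y_{t_1}\rangle$ when $i=e$. □

Comparing costs with the controls in (B2) would give estimates that grow with the interval. We use those controls in a differential inequality instead, with the disturbance chosen according to the pair being estimated.

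**Theorem 2.2.** *Assume (B2), and put*

$$R=10^3\Lambda^2\kappa^4\varepsilon^{-3}.\tag{2.2}$$

*Let $u,v$ be controls, possibly only square integrable, with $\int_{t_0}^{t_1}g_t\,dt+g_e\le1$. Then $|x_t|,|y_t|\le R$ for every $t$, and $|u_e|,|v_e|\le R$. Moreover $\int_I(|u_t|+|v_t|)\,dt\le R$ on every subinterval $I$ of length at most $1$. Of the numerical bounds in (B1), only the one on the matrices is needed.*

**Proof.** With the convention $0/|0|=0$, choose the disturbance

$$\alpha_i=\varepsilon\frac{x_i}{|x_i|},\qquad\beta_i=-\varepsilon\frac{y_i}{|y_i|},\qquad\pi_i=-\varepsilon\frac{u_i}{|u_i|},\qquad\gamma_i=\varepsilon\frac{v_i}{|v_i|}.$$

Mark by a tilde the quantities that (B2) supplies for it. Write $\Delta x=x-\tilde x$, and likewise for the other variables. Then

$$
\begin{aligned}
\Delta\dot x_t&=A_t\Delta x_t+B_t\Delta u_t-\beta_t,&\Delta x_{t_0}&=B_e\Delta u_e-\beta_e,\\
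-\Delta\dot y_t&=A_t^*\Delta y_t+C_t^*\Delta v_t-\alpha_t,&\Delta y_{t_1}&=C_e^*\Delta v_e-\alpha_e,\\
\Delta s_i&=-C_i\Delta x_i-D_i\Delta u_i-\gamma_i,&\Delta r_i&=B_i^*\Delta y_i+D_i^*\Delta v_i+\pi_i.
\end{aligned}\tag{2.3}
$$

The absolutely continuous function $E_t=\langle\Delta x_t,\Delta y_t\rangle$ therefore satisfies

$$\dot E_t=\Sigma_t\ \text{ a.e.},\qquad E_{t_0}-E_{t_1}=\Sigma_e,\tag{2.4}$$

where

$$\Sigma_i=\langle\Delta u_i,\Delta r_i\rangle+\langle\Delta s_i,\Delta v_i\rangle+\langle\alpha_i,\Delta x_i\rangle-\langle\beta_i,\Delta y_i\rangle-\langle\pi_i,\Delta u_i\rangle+\langle\gamma_i,\Delta v_i\rangle.$$

Apply Fenchel's inequality to the mixed products $\langle u_i,\tilde r_i\rangle$, $\langle\tilde u_i,r_i\rangle$, $\langle s_i,\tilde v_i\rangle$ and $\langle\tilde s_i,v_i\rangle$. It shows that the first two terms of $\Sigma_i$ total at least $-g_i-\tilde g_i$. By (B2), $\tilde g_i\le2\kappa+2\kappa^2\le4\kappa^2$. The other four terms total at least $\varepsilon m_i-4\varepsilon\kappa$, where

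$$m_i=|x_i|+|y_i|+|u_i|+|v_i|.$$

Thus

$$\Sigma_i\ge\varepsilon m_i-8\kappa^2-g_i\quad\text{for all }i.\tag{2.5}$$

Put $N=200\Lambda\kappa^4\varepsilon^{-2}$. If $\varepsilon m_i\le9\kappa^2$, each of $\Delta x_i,\Delta y_i,\Delta u_i,\Delta v_i$ has norm at most $10\kappa^2/\varepsilon$. For $i=t$ this gives $|E_t|\le N$. For $i=e$ it gives $|E_{t_0}|,|E_{t_1}|\le N$, by the endpoint equations in (2.3). Hence (2.4) and (2.5) imply

$$\dot E_t\ge-g_t\quad\text{a.e. where }|E_t|>N,\tag{2.6}$$

$$E_{t_0}-E_{t_1}>1-g_e\ge\int_{t_0}^{t_1}g_t\,dt\quad\text{if }\max\{|E_{t_0}|,|E_{t_1}|\}>N.\tag{2.7}$$

We claim that $|E_t|\le N+1$ everywhere. Suppose $E_\tau>N+1$. By (2.6), $E$ can lose at most $1$ while it is above $N$, so $E_{t_1}>N$. Then (2.7) gives $E_{t_0}>E_{t_1}+\int_{t_0}^{t_1}g_t\,dt$. Using (2.6) again, now from $t_0$, we find that $E$ stays strictly above the number $E_{t_1}$ on all of $[t_0,t_1]$. This is absurd.

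Suppose instead $E_\tau<-N-1$. Going backward gives $E_{t_0}<-N$, and then $E_{t_1}<E_{t_0}-\int_{t_0}^{t_1}g_t\,dt$. Going backward from $t_1$, we find that $E$ stays strictly below $E_{t_0}$ on all of $[t_0,t_1]$, which is again absurd. The claim is proved.

Return now to (2.4) and (2.5). For an interval $I$ of length at most $1$, both $\int_Im_t\,dt$ and $m_e$ are at most

$$\varepsilon^{-1}\big(2(N+1)+8\kappa^2+1\big)\le R_1:=411\Lambda\kappa^4\varepsilon^{-3}.$$

This proves the assertions about the controls.

Given $t$, let $I=[t-1,t]\cap[t_0,t_1]$. Some $\tau\in I$ has $|\Delta x_\tau|\le\Lambda(R_1+\kappa)+1$. Indeed, we can take $\tau=t_0$ if $t_0\in I$, and otherwise use the bound on the mean of $m$ over $I$. By (2.3),

$$\int_I|\Delta\dot x|\le\Lambda(R_1+2\kappa)+1.$$

It follows that $|x_t|\le2\Lambda R_1+6\Lambda\kappa\le R$. The argument for $y_t$ uses $[t,t+1]\cap[t_0,t_1]$. □

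## 3. Duality and Hamiltonian conditions

**Theorem 3.1.** *Assume (B1), (B2) and (B3). Then $(\mathcal P)$ has an optimal control, and*

$$-\infty<\min(\mathcal P)=\sup(\mathcal Q)<\infty.$$

*With $R$ as in (2.2), every optimal control $\bar u$ and its trajectory satisfy*

$$|\bar x_t|\le R,\qquad|\bar u_e|\le R,\qquad|\bar u_t|\le M(2\Lambda R)\ \text{ a.e.}\tag{3.1}$$

*If (B3\*) is assumed in place of (B3), the values are again equal, and the assertions of existence and boundedness hold for $(\mathcal Q)$.*

**Proof.** By (1.2), it suffices to treat $(\mathcal P)$.

*Regularization.* Let $\mathcal H$ be the Hilbert space of pairs $\omega=(u,v)$ of square-integrable controls, endpoint components included. The operator acting by $\partial\varphi_i\times\partial\psi_i^*$ for all $i$ is maximal monotone in $\mathcal H$. Indeed, its pointwise resolvents are measurable, nonexpansive and, by (1.6), uniformly bounded at the origin.

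The map $(u,v)\mapsto-(r,s)$ is continuous and affine. Its linear part is skew, as (2.4) shows when the disturbance is zero. The sum of these two operators is therefore maximal monotone. By Minty's theorem [19, Chapter II], for each $\nu\in(0,1/\kappa]$ there is a pair $\omega^\nu=(u^\nu,v^\nu)$ with

$$r_i^\nu-\nu u_i^\nu\in\partial\varphi_i(u_i^\nu),\qquad s_i^\nu-\nu v_i^\nu\in\partial\psi_i^*(v_i^\nu)\quad\text{for all }i.\tag{3.2}$$

This pair has zero gap in the problems obtained by adding $\frac\nu2|\cdot|^2$ to $\varphi_i$ and to $\psi_i^*$. That change can only lower $\varphi_i^*$ and $\psi_i$, so the new problems satisfy (B2) with $2\kappa$ in place of $\kappa$. Theorem 2.2 bounds the trajectories, the endpoint controls and $\int_{t_0}^{t_1}|v_t^\nu|\,dt$ independently of $\nu$.

Relation (3.2) reads $z_t^\nu-\nu\omega_t^\nu\in Z_t(\omega_t^\nu)$. Monotonicity, applied with the point in (1.6), yields

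$$\nu|\omega_t^\nu-\omega_t^\circ|\le|z_t^\nu-z_t^\circ-\nu\omega_t^\circ|.$$

Thus $\nu\omega_t^\nu$ is essentially bounded independently of $\nu$, and so is $z_t^\nu-\nu\omega_t^\nu$. By (B3) the same is true of $u_t^\nu$. In particular $\nu u^\nu\to0$ in the supremum norm. Also $\nu v^\nu\to0$ in mean square, because it is uniformly bounded and tends to zero in mean.

*Passage to the limit.* Along a sequence $\nu\to0$, the controls $u^\nu$ converge weak\* to a control $\bar u$, and their trajectories converge uniformly to its trajectory. Let $F^\nu,G^\nu$ be the objectives formed from the original cost functions and the vectors

$$p^\nu=p+\nu u^\nu,\qquad q^\nu=q-\nu v^\nu.$$

By (3.2) and Proposition 2.1, $F^\nu(u^\nu)=G^\nu(v^\nu)$. The integral functionals of $\varphi_t$ and $\psi_t$ are weakly lower semicontinuous on $\mathcal L^2$, by (B1), Fatou's lemma and convexity. Hence $F(\bar u)\le\liminf F^\nu(u^\nu)$.

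Let $d(p')$ denote the supremum in $(\mathcal Q)$ when only $p$ is changed, to $p'$. This is a concave function on $\mathcal L^\infty\times\mathbb R^{k_e}$. It is never $+\infty$, because $(\mathcal P)$ is feasible. By (1.4) it is bounded below on a ball around $p$. It is therefore finite and continuous at $p$.

Replacing $q^\nu$ by $q$ raises the dual objective at $v^\nu$ by $\nu\|v^\nu\|_2^2$. Thus $G^\nu(v^\nu)\le d(p^\nu)$, and in the limit $F(\bar u)\le d(p)=\sup(\mathcal Q)$. Proposition 2.1 now shows that $\bar u$ is optimal and that the values agree.

*Bounds.* Let $\bar u$ be any optimal control, and let $v^j$ be a maximizing sequence for $(\mathcal Q)$. The total gap of $(\bar u,v^j)$ tends to zero. Theorem 2.2 gives the first two bounds in (3.1), and also $|y_t^j|\le R$ for large $j$. Along a subsequence, $g_t^j\to0$ for almost every $t$.

Fix such a $t$. By the Brøndsted–Rockafellar theorem [20], a pair with Fenchel gap at most $g$ lies within $\sqrt g$, in each component, of the graph of the subdifferential. Apply this to $\varphi_t$ and to $\psi_t^*$. It follows that the distance from $(\bar u_t,v_t^j,z_t^j)$ to the graph of $Z_t$ tends to zero. Since

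$$|z_t^j|\le\sqrt2\,\Lambda(R+1)<2\Lambda R,$$

condition (B3) gives $|\bar u_t|\le M(2\Lambda R)$. □

The Hamiltonians of [1] are $H_t(x,y)=\langle y,A_tx\rangle+h_t(x,y)$ and $H_e=h_e$, where

$$h_i(x,y)=\sup_u\big\{\langle y,B_iu+b_i\rangle-k_i(x,u)\big\},$$

$$k_i(x,u)=\langle p_i,u\rangle+\varphi_i(u)+\psi_i(q_i-C_ix-D_iu)-\langle c_i,x\rangle.$$

Under our assumptions $H_e$ need not be finite.

**Theorem 3.2.** *Assume (B1), (B2), (B3) and (B3\*). Then $\min(\mathcal P)=\max(\mathcal Q)$, and two controls are optimal if and only if they satisfy the minimaximum principle. Two absolutely continuous arcs are the trajectories of such controls if and only if*

$$(-\dot y_t,\dot x_t)\in\partial H_t(x_t,y_t)\ \text{ a.e.},\qquad(y_{t_1},x_{t_0})\in\partial H_e(x_{t_1},y_{t_0}).\tag{3.3}$$

*All these arcs and endpoint controls are bounded by $R$, and all the control functions by $M(2\Lambda R)$.*

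**Proof.** Everything but the equivalence with (3.3) follows from Theorem 3.1 and Proposition 2.1.

Apply (B2) to the finitely many disturbances in which one coordinate of $\gamma_t$, $\gamma_e$, $\pi_t$ or $\pi_e$ is constantly $\pm\varepsilon$ and the rest vanish. From (1.3) and convexity we get, for all $i$,

$$q_i\in\operatorname{int}\big(\operatorname{range}C_i+D_i\operatorname{dom}\varphi_i+\operatorname{dom}\psi_i\big).\tag{3.4}$$

By [17, Theorem 6.6], some $(x,u)$ then has $u\in\operatorname{ri}\operatorname{dom}\varphi_i$ and $q_i-C_ix-D_iu\in\operatorname{ri}\operatorname{dom}\psi_i$. The sum and chain rules [17, Theorems 23.8 and 23.9] thus apply to $k_i$.

From (1.4) and Fenchel's inequality, $k_i(x,u)$ is at least $\langle B_i^*\tilde y_i-\pi_i,u\rangle$ plus an affine function of $x$, for each of the chosen $\pi_i$. Hence, for some constant $K$,

$$k_i(x,u)\ge\varepsilon\max_j|u^j|-K(1+|x|+|B_iu|).$$

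It follows that

$$\ell_i(x,w)=\inf\{k_i(x,u)\mid B_iu+b_i=w\}$$

is lower semicontinuous, proper and convex, and that the infimum is attained when finite.

By [17, Theorem 37.5], $(\eta,w)\in\partial h_i(x,y)$ is equivalent to $(-\eta,y)\in\partial\ell_i(x,w)$. By attainment, this means that $w=B_iu+b_i$ and $(-\eta,B_i^*y)\in\partial k_i(x,u)$ for some $u$. Calculating $\partial k_i$, we find that it holds exactly when some $(u,v)$ satisfies

$$w=B_iu+b_i,\qquad\eta=C_i^*v+c_i,\qquad(B_i^*y-p_i,\ q_i-C_ix)\in Z_i(u,v).$$

Thus (3.3) says that vectors $(u_i,v_i)$ satisfying (1.1) and (1.5) exist for all $i$. These relations define a closed-valued measurable multifunction of $t$, which has a measurable selection [18, Chapter 14]. The selection is essentially bounded by (B3) and (B3\*), since the arcs are continuous. □

We turn to the converses.

**Theorem 3.3.** *(a) Suppose that, for every disturbance of size $\varepsilon\le1$, the minimaximum principle has a solution with controls and trajectories bounded by $R'$. Then (B2) holds, with $\kappa$ depending only on $\Lambda$ and $R'$.*

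*Consequently, let a family of problems on arbitrary intervals satisfy (B1), (B3) and (B3\*) with the same $\Lambda$ and $M$. It has solutions of the minimaximum principle that are uniformly bounded under all disturbances of some fixed size if and only if it satisfies (B2) with common constants.*

*(b) Fix the interval, the matrices and the cost functions. Suppose that, whenever $b,c,p,q$ are bounded by $\rho$, every solution of the minimaximum principle has $|u_t|\le M'(\rho)$ a.e., where $M'$ is finite and nondecreasing. Then (B3) holds with $M(\rho)=M'(\rho+10\Lambda^2)$. The same is true for $v$ and (B3\*).*

**Proof.** (a) The vectors $r_i,s_i$ of such a solution are bounded in terms of $\Lambda$ and $R'$. Since the gap is zero,

$$\varphi_i(u_i)=\langle u_i,r_i\rangle-\varphi_i^*(r_i)\le|u_i||r_i|+\Lambda(1+|r_i|).$$

The other three costs are estimated in the same way, so (B2) holds. Conversely, a disturbance of size $\varepsilon/2$ preserves (B2) with margin $\varepsilon/2$ and (B1) with constant $\Lambda+1$. Theorem 3.2 then applies.

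(b) Suppose the assertion fails for some $\rho$. Measurable selection gives a set $S$ of positive measure and bounded measurable functions on $S$ with

$$z_t=(z_t',z_t'')\in Z_t(u_t,v_t),\qquad|z_t|\le\rho,\qquad|u_t|>M'(\rho+10\Lambda^2).$$

Off $S$, and at $e$, use the point (1.6). Choose $b_i=-B_iu_i^\circ$ and $c_i=-C_i^*v_i^\circ$. Then $x_{t_0}=y_{t_1}=0$, and the forcing terms in (1.1) vanish off $S$. By shrinking $S$ we can arrange that $|x_t|,|y_t|\le1/\Lambda$.

Now put $p_i=B_i^*y_i-z_i'$ and $q_i=z_i''+C_ix_i$. All four data vectors are bounded by $\rho+10\Lambda^2$, and (1.5) holds. This contradicts the hypothesis. □

**Example 3.4.** *The exponent $3$ in (2.2) cannot be lowered, even for constant coefficients.*

Let $0<a\le1/6$ and $T=a^{-2}$. With scalar states $x,\zeta$, scalar controls $u,w$ and no endpoint control, minimize

$$\int_0^T\big(|ax_t-1|+a|w_t|\big)\,dt$$

subject to

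$$\dot x=u,\quad\dot\zeta=-\zeta+w,\quad|u|\le a,\quad|w|\le a^{-3},\quad x_0=\zeta_0=0,\quad x_T=33a^2\zeta_T.$$

Here $s_t=x_t$ and $\psi_t(s)=|as-1|$, while $s_e=x_T-33a^2\zeta_T$ and $\psi_e$ is the indicator of $\{0\}$. Condition (B1) holds with $\Lambda=2$, and Proposition 1.1(a) applies.

We check (B2) with $\varepsilon=a/2$ and $\kappa=2$. For the primal problem take $w=0$, so that $|\zeta_t|\le\varepsilon$. Take $u_t=-\beta_t^1+h$, with the constant $h$ chosen to meet the disturbed terminal constraint. Then $|h|T\le3\varepsilon$, so $|u_t|\le a$ and (1.3) holds.

For the dual problem take $v_e=0$ and $v_t=\alpha_t^1$. Both dual states stay in $[-\varepsilon,\varepsilon]$, so both coordinates of $r_t$ are at most $a$ in absolute value. Thus $\varphi_t^*(r_t)\le a^2$ and $\psi_t^*(v_t)=v_t/a\le1$, which gives (1.4).

Now take $u=a$, and let $w$ be zero before $T-1$ and the constant that meets the terminal constraint afterward. This costs at most $T/2+2T/33$. On the other hand, a feasible trajectory with $x_T\le1/(2a)$ satisfies

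$$ax_t\le\min\{t/T,\ 3/2-t/T\},$$

and so costs at least $T/2+T/16$. Since $2/33<1/16$, every optimal trajectory has $x_T>1/(2a)$. Therefore

$$\zeta_T>\frac1{66a^3}=\frac{\varepsilon^{-3}}{528}.$$

## 4. Constant coefficients

In this section the data do not depend on $t$, and the interval is $[0,T]$. Put

$$W=\operatorname{dom}\varphi\times\operatorname{dom}\psi,\qquad W_e=\operatorname{dom}\varphi_e\times\operatorname{dom}\psi_e,$$

and let $W_0$ be the subspace parallel to the affine hull of $W$. A *motion* is a bounded solution $(x,u,s)$ of

$$\dot x=Ax+Bu+b,\qquad Cx+Du+s=q,\qquad(u,s)\in W\quad\text{a.e.}$$

Let $X_+$ and $X_-$ be the convex sets of states at time $0$ of motions on $[0,\infty)$ and on $(-\infty,0]$, respectively. Consider the following conditions.

**(C1)** The point $(-b,q)$ is interior to $\{(Ax+Bu,\ Cx+Du+s)\mid x\in\mathbb R^n,\ (u,s)\in W\}$.

**(C2)** The map $(u,s)\mapsto Du+s$ takes $W_0$ onto $\mathbb R^l$. For every $\lambda$ on the imaginary axis, the map

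$$(x,u,s)\mapsto\big((A-\lambda I)x+Bu,\ Cx+Du+s\big)$$

takes the complexification of $\mathbb R^n\times W_0$ onto $\mathbb C^{n+l}$.

**(C3)** The point $(b_e,q_e)$ is interior to

$$\{(x_0-B_eu_e,\ C_ex_1+D_eu_e+s_e)\mid x_0\in X_+,\ x_1\in X_-,\ (u_e,s_e)\in W_e\}.$$

Conditions (C1\*)–(C3\*) are obtained by the substitution (1.2).

**Theorem 4.1.** *For constant data, (B2) holds for all sufficiently large $T$, with constants independent of $T$, if and only if (C1)–(C3) and (C1\*)–(C3\*) hold.*

**Proof.** By symmetry it suffices to match (1.3) with (C1)–(C3).

*Necessity.* The pairs $(u_t,s_t)$ in (1.3) lie in one compact convex subset of $W$. For a constant disturbance $(\beta,\gamma)$, average the equations over $[0,T]$ and let $T\to\infty$ along a subsequence. The limit represents $(-b-\beta,q+\gamma)$ as required in (C1).

If a vector $\eta\ne0$ were orthogonal to $Du+s$ for all $(u,s)\in W_0$, then $\langle\eta,Cx_t-\gamma_t\rangle$ would be constant a.e. for every disturbed solution. This is impossible when $\langle\eta,\gamma_t\rangle$ has a jump. So the first part of (C2) holds.

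For the second part, let $\lambda\ne0$ be imaginary and take $(-\beta_t,\gamma_t)=\operatorname{Re}(e^{\lambda t}a)$, where $a\in\mathbb C^{n+l}$ is small. Subtract the equations of a bounded undisturbed solution from those of a bounded disturbed one. Multiply by $e^{-\lambda t}$, average over $[0,T]$, and integrate the derivative term by parts. In the limit, $a/2$ belongs to the range of the map in (C2). The case $\lambda=0$ follows from (C1).

Finally, disturb only $b_e$ and $q_e$. As $T\to\infty$ along a subsequence, the solutions viewed from time $0$ and from time $T$ converge to motions on the two half-lines. The convergence is locally uniform for the states and weak\* for $(u,s)$. The endpoint pairs converge in $W_e$. This proves (C3).

*Sufficiency.* We first solve the linear system

$$\dot x=Ax+Bu+\beta,\qquad Cx+Du+s=\gamma,\qquad(u,s)\in W_0.\tag{4.1}$$

By the first part of (C2), the solutions $(u,s)$ of the algebraic equation can be parametrized linearly by $x$, $\gamma$ and a free vector $w$. The differential equation becomes

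$$\dot x=A'x+B'w+\beta+B''\gamma.$$

The second part of (C2) shows that $(A',B')$ has no uncontrollable eigenvalue on the imaginary axis. By pole placement on the controllable subspace, some linear feedback for $w$ leaves no eigenvalue on that axis. The resulting equation has a unique bounded solution on $\mathbb R$ for each bounded forcing term.

We thus have a linear operator $\mathcal S$, bounded in the supremum norms, that takes $(\beta,\gamma)$ to a solution of (4.1). We use it on $[0,T]$ by extending $(\beta,\gamma)$ by zero.

By (C1) and [17, Theorem 6.6], there is a constant motion with $(u,s)\in\operatorname{ri}W$. Choose a simplex within the set in (C3) that has $(b_e,q_e)$ in its interior. Represent each vertex by a forward motion, a backward motion and an element of $W_e$. Replace each of these motions by a convex combination with the constant motion, giving the latter a small positive weight. The perturbed simplex still has $(b_e,q_e)$ in its interior, and all values of $(u,s)$ now lie in one compact convex set $K\subset\operatorname{ri}W$.

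Barycentric interpolation gives, for $d$ in a closed ball $|d|\le d_0$, motions $\xi^+(d),\xi^-(d)$ and an element of $W_e$ that represent $(b_e,q_e)+d$. They depend affinely on $d$ and are uniformly bounded. By convexity, the endpoint costs are uniformly bounded above.

On $[0,T]$ form

$$\xi_t(d)=(1-t/T)\,\xi_t^+(d)+(t/T)\,\xi_{t-T}^-(d).$$

This satisfies the equations of a motion, except that $b$ is replaced by $b+\beta^d$, where

$$\beta_t^d=\big(x_{t-T}^-(d)-x_t^+(d)\big)/T=O(1/T).$$

Given a disturbance of size $\varepsilon$, let $\hat\xi(d)=\mathcal S(\beta-\beta^d,\gamma)$, which is $O(\varepsilon+1/T)$. The sum $\xi(d)+\hat\xi(d)$ solves the disturbed running equations. For small $\varepsilon$ and large $T$, its components $(u,s)$ stay in a fixed compact subset of $\operatorname{ri}W$, on which $\varphi(u)+\psi(s)$ is bounded.

The disturbed endpoint equations hold exactly when

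$$d=(\beta_e,\gamma_e)-\big(\hat x_0(d),\ C_e\hat x_T(d)\big).$$

The right side is continuous in $d$ and is $O(\varepsilon+1/T)$. It therefore maps the ball into itself for small $\varepsilon$ and large $T$, and Brouwer's theorem supplies $d$. □

The criterion is explicit in the most common cases of [1]. Write $U=\operatorname{dom}\varphi$ and $V=\operatorname{dom}\psi^*$.

**Corollary 4.2.** *Let the running data be constant and satisfy (A4). Suppose each of $U$ and $V$ is either the whole space or a bounded set with nonempty interior. The following statements are equivalent.*

*(a) For each choice of endpoint data satisfying (A4), condition (B2) holds with constants independent of $T>0$.*

*(b) The pair $(A,B)$ is stabilizable, the pair $(C,A)$ is detectable,*

$$-b\in\operatorname{range}A+B(\operatorname{int}U),\qquad-c\in\operatorname{range}A^*+C^*(\operatorname{int}V),$$

*and, if $U$ or $V$ is bounded, no eigenvalue of $A$ has positive real part.*

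*When they hold, the optimal controls and trajectories are bounded independently of $T$ for each such choice of endpoint data. This remains true if $p$ and $q$ are replaced by bounded measurable functions on $[0,\infty)$.*

**Proof.** Bounded ranges of $T$ are covered by the proof of Proposition 1.1(c), so we may use Theorem 4.1. Since $\psi$ is finite, (C2) says that $(A,B)$ has no uncontrollable eigenvalue on the imaginary axis. Given this, (C1) is the stated condition on $b$, and it makes $X_-$ nonempty. Since $\psi_e$ is finite and $B_e=0$ is allowed, (C3) then holds for all endpoint data exactly when $X_+=\mathbb R^n$.

If $U$ is the whole space, the last property amounts to the absence of uncontrollable eigenvalues with positive real part. If $U$ is bounded, any eigenvalue with positive real part forces the trajectories from some large initial states to diverge. If there is no such eigenvalue and $(A,B)$ is stabilizable, every state can be steered asymptotically to the equilibrium with arbitrarily small deviations of the control [21], [22]. Then $X_+=\mathbb R^n$. The dual conditions are handled in the same way.

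For the last assertion, note that bounded changes in $p,q$ preserve (B2), with a larger $\kappa$, because $\varphi^*$ and $\psi$ are finite. Apply Proposition 1.1(a) and Theorem 3.2. □

For instance, take a chain of integrators $x^{(n)}=u$ with $|u|\le1$, a given initial state, and cost $\int_0^T|x_t-q_t|\,dt$, where $q$ is any bounded measurable signal. The optimal states and costates are bounded independently of $T$, although the cost is neither smooth, nor strictly convex, nor coercive in the state.

## 5. Infinite horizons

Let the running data now be given on $[0,\infty)$ and satisfy (B1) there. Assume $C_e=0$ and $c_e=0$, so that the endpoint terms concern only the initial state. Write $(\mathcal P^T)$ and $F^T$ for the primal problem and its objective on $[0,T]$.

For $\delta>0$, let $(\mathcal P_\delta)$ be the problem of minimizing $\int_0^\infty e^{-\delta t}F_t\,dt+F_e$ over bounded controls with bounded trajectories. Let $(\mathcal Q_\delta)$ be the problem of maximizing $\int_0^\infty e^{-\delta t}G_t\,dt+G_e$ over bounded pairs $(v,y)$ satisfying

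$$-\dot y_t=(A_t^*-\delta I)y_t+C_t^*v_t+c_t.\tag{5.1}$$

**Theorem 5.1.** *Suppose (B3) holds on $[0,\infty)$, and (B2) holds on $[0,T]$ with the same constants for all $T\ge T_0$.*

*(a) There is a single control $\bar u$ on $[0,\infty)$ that satisfies (3.1) and*

$$F^T(\bar u)\le\min(\mathcal P^T)+2R^2+1\quad\text{for all }T\ge T_0.$$

*(b) If (B3\*) also holds and $0<\delta\le\varepsilon/(16R)$, then $\min(\mathcal P_\delta)=\max(\mathcal Q_\delta)$. The optimal pairs are the admissible pairs satisfying (1.5), and one of them has $|x_t|,|y_t|\le8R$ for all $t$.*

**Proof.** (a) For $S\ge T_0$, choose an optimal control $u^S$ for $(\mathcal P^S)$ and a dual control $v^S$ such that the total gap is at most $1$. Let $T_0\le T\le S$. For any control $u$ on $[0,T]$, formula (2.1) gives

$$F^T(u)=\int_0^Tg_t\,dt+g_e+\langle x_T,y_T^S\rangle+\text{const}.$$

Here the gaps are those of $(u,v^S)$, and the constant does not depend on $u$. Comparing $u^S$ with $u^T$ and using Theorem 2.2, we obtain

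$$F^T(u^S)-F^T(u^T)\le1+2R^2.$$

Let $\bar u$ be a weak\* limit of $u^S$, on bounded intervals, along a sequence $S\to\infty$. The bounds (3.1) pass to the limit. So does the last inequality, by lower semicontinuity.

(b) Relation (1.5) is preserved on bounded intervals when the trajectories converge uniformly and the controls converge weak\*. The reason is that $Z$ defines a maximal monotone operator in $\mathcal H$, and the graph of such an operator is sequentially closed under weak-strong convergence.

Fix $T\ge T_0$, and let $\eta$ be a continuous function on $[0,T]$ with $|\eta_t|\le8R$. Replacing $c_t$ by $c_t-\delta\eta_t$ is a disturbance of size $\varepsilon/2$, so the new problems satisfy (B2) with margin $\varepsilon/2$. By Theorem 3.2, their optimal dual trajectories form a nonempty convex set $Y(\eta)$.

The members of $Y(\eta)$ are bounded by $8R$ and have a Lipschitz constant independent of $\eta$. By the preceding observation, $Y$ has closed graph. The Kakutani–Fan theorem [23] gives $y\in Y(y)$. We thereby have a solution on $[0,T]$ of the primal dynamics, (5.1) and (1.5). Its trajectories and endpoint controls are bounded by $8R$, and its control functions by $M(16\Lambda R)$. A diagonal limit as $T\to\infty$ gives such a solution on $[0,\infty)$.

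For any admissible pair, (2.1) and (5.1) give

$$e^{-\delta t}(F_t-G_t)=e^{-\delta t}g_t+\frac d{dt}\big(e^{-\delta t}\langle x_t,y_t\rangle\big).$$

Since the trajectories are bounded, the two objectives differ by $\int_0^\infty e^{-\delta t}g_t\,dt+g_e$. This is nonnegative, and it is zero exactly when (1.5) holds. □

Some restriction on $\delta$ is unavoidable. The system $\dot x=x+u$, $x_0=1$, with running cost $\frac12(x^2+u^2)$, meets the hypotheses by Corollary 4.2. Its discounted optimality system is

$$\dot x=x+y,\qquad\dot y=x+(\delta-1)y.$$

For $\delta>2$ the matrix of this system is positive definite, so there is no bounded solution with $x_0=1$.
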